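# The iteration complexity of the parallel hybrid extragradient-proximal method for split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's hybrid method for split equilibrium problems selects furthest elements and stores two half-spaces per iteration, where the usual shrinking projection method stores one. We show that these choices change its order of convergence. We assume an error bound for each equilibrium problem separately, and no regularity of the intersection of the solution sets. In $\mathbb R^d$, the worst-case number of iterations needed for an $\varepsilon$-solution is then $\varepsilon^{-\alpha_d}$ up to logarithmic factors, where $\alpha_2,\alpha_3,\ldots=0,\frac12,\frac78,\frac54,\frac{23}{16},\frac{13}8,\ldots$ increases to $2$. For affine solution sets the convergence is linear, with a ratio independent of their angles. With one half-space, or with averages in place of furthest elements, two lines in the plane already require order $\varepsilon^{-2}$ iterations.

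## 1 Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bifunctions $f_1,\dots,f_N$ on $C$ and $F_1,\dots,F_M$ on $Q$. Write $EP(f,C)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$ and
$$S_i=EP(f_i,C),\qquad S_{N+j}=\{x\in C:Ax\in EP(F_j,Q)\}.$$
The split equilibrium problem asks for a point of $\Omega=S_1\cap\dots\cap S_{N+M}$, which we assume nonempty.

He [13] treated the $f_i$ in parallel and averaged the results. Hieu [14] keeps only the result $\bar z_n$ furthest from the current point $x_n$. A second selection, among the $F_j$, produces a point $t_n$. His hybrid algorithm then sets
$$C_{n+1}=\{v\in C_n:\|t_n-v\|\le\|\bar z_n-v\|\le\|x_n-v\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0, \tag{1}$$
and converges strongly to $x^\dagger=P_\Omega x_0$. The same chain of inequalities appears in [10]. The shrinking projection method [19], applied to the map $x_n\mapsto t_n$, would instead use
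$$C_{n+1}=\{v\in C_n:\|t_n-v\|\le\|x_n-v\|\}. \tag{2}$$
The usual convergence proof works with either set. What, then, is gained from the middle term in (1) and from the furthest elements?

To measure the gain, put
$$R=\|x_0-x^\dagger\|,\qquad \varphi(x)=\max_{1\le i\le N+M}\operatorname{dist}(x,S_i),$$
and call $x$ an *$\varepsilon$-solution* if $\varphi(x)\le\varepsilon R$. Suppose that each equilibrium problem satisfies its own error bound (Condition 3 below). The square summability of the steps of hybrid methods [5] then gives an $\varepsilon$-solution within $O(\varepsilon^{-2})$ iterations. For products of projections, square summability cannot be improved in general [6].

The faster rates that we know for such methods use information about the intersection: linear regularity [4], principal angles [7], or Hölder error bounds [3, 8]. The closest work is that of Pang [17]. He stores supporting half-spaces, projects the current iterate onto their intersection, and obtains multiple-term superlinear convergence in $\mathbb R^d$ for regular intersections.

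We determine the worst case of (1) in $H_1=\mathbb R^d$ without such information. Define $\alpha_2=0$ and
$$\alpha_d=\begin{cases}2-3\cdot2^{-(d-1)/2},& d\ge3\text{ odd},\\ 2-9\cdot2^{-(d+2)/2},& d\ge4\text{ even}.\end{cases} \tag{3}$$
Up to a logarithmic factor, at most $\varepsilon^{-\alpha_d}$ iterates fail to be $\varepsilon$-solutions (Theorem 2). Conversely, with three convex sets the first $\varepsilon$-solution can be delayed for order $\varepsilon^{-\alpha_d}$ iterations (Theorem 3). For affine sets, $O(\log(1/\varepsilon))$ iterations suffice whatever the angles (Theorem 1). Both upper bounds fail if (1) is replaced by (2), or the furthest element by the average (Example 1). These results concern Hieu's algorithm as it stands. Purpose-built methods, such as the ellipsoid method, can need fewer cuts.

The upper bound builds on a classical idea from polytope approximation: small regions near the boundary of a convex body are counted by their volume together with the volume of their normals [2, 11, 12]. We apply it at many scales along the trajectory. The lower bound makes the iterates follow nested space-filling curves.

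Section 2 lists the assumptions and the known results that we use. Section 3 contains the algorithm, the theorems and their proofs.

## 2 Preliminaries

From now on $H_1=\mathbb R^d$ with $d\ge2$, while $H_2$ is arbitrary. All bifunctions vanish on the diagonal. The first two conditions are those of [14].

**Condition 1.** Each $f=f_i$ is continuous, $f(x,\cdot)$ is convex and subdifferentiable, and $f(x,y)\ge0$ implies $f(y,x)\le0$. There are $c_1,c_2>0$ with
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\quad(x,y,z\in C).$$

**Condition 2.** Each $F=F_j$ satisfies $F(x,y)+F(y,x)\le0$, is upper semicontinuous along segments in its first variable, and is convex and lower semicontinuous in its second.

Fix $0<\lambda<\min\{\frac1{2c_1},\frac1{2c_2}\}$, $0<\mu<2/\|A\|^2$, and numbers $r_n$ with $\inf r_n>0$. For $x\in C$ define
$$Y_ix=\operatorname*{arg\,min}_{y\in C}\{\lambda f_i(x,y)+\tfrac12\|y-x\|^2\},\qquad Z_ix=\operatorname*{arg\,min}_{y\in C}\{\lambda f_i(Y_ix,y)+\tfrac12\|y-x\|^2\}.$$
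The resolvent $T_r^Fu$ is the unique $w\in Q$ with $rF(w,y)+\langle y-w,w-u\rangle\ge0$ for all $y\in Q$. Put
$$V_j^nx=P_C\big(x+\mu A^*(T_{r_n}^{F_j}Ax-Ax)\big).$$

**Lemma 1** ([1, Lemma 3.1], [9, Lemma 2.12], [14, proof of Theorem 1]). *The sets $S_i$ are closed and convex. For $x\in C$ and $u\in H_2$:*

i. $\|Z_ix-v\|\le\|x-v\|$ *for all $v\in S_i$;*

ii. $\|V_j^nx-v\|\le\|x-v\|$ *for all $v\in S_{N+j}$;*

iii. $\|T_r^{F_j}u-u\|\le\operatorname{dist}(u,EP(F_j,Q))$.

Our additional assumption involves one problem at a time.

**Condition 3.** There is $\sigma\in(0,1]$ such that, for all $i,j,n$ and all $x\in C$ with $\|x-x^\dagger\|\le R$,
$$\|x-Z_ix\|\ge\sigma\operatorname{dist}(x,S_i),\qquad \|x-V_j^nx\|\ge\sigma\operatorname{dist}(x,S_{N+j}).$$

**Remark 1.** Let $C=H_1=H_2$, $A=I$, $\mu=1$, $M=1$ and $F_1=0$. Given closed convex sets $U_i$, take
$$f_i(x,y)=c\,[\operatorname{dist}(y,U_i)-\operatorname{dist}(x,U_i)],\qquad c\lambda>R.$$
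Conditions 1 and 2 hold. On the ball in Condition 3 we have $Z_i=P_{U_i}$ and $V_1^n=P_Q$. Thus every consistent convex feasibility problem is covered, with $\sigma=1$.

We also use the existence and standard properties of self-concordant barriers.

**Lemma 2** ([16, Theorem 2.5.1], [15, Sections 4.1–4.2]). *Every nonempty bounded open convex set $\mathcal K\subset\mathbb R^k$ carries a $C^3$ function $\Phi$ with positive definite Hessian and the following properties. Here $\|v\|_p^2=\langle\nabla^2\Phi(p)v,v\rangle$, and $\vartheta$ depends only on $k$.*

(B1) *If $s=\|z-p\|_p<1$, then $z\in\mathcal K$ and $(1-s)\|v\|_p\le\|v\|_z\le(1-s)^{-1}\|v\|_p$.*

(B2) $|\langle\nabla\Phi(p),v\rangle|\le\vartheta\|v\|_p$.

(B3) *If $p\pm v\in\mathcal K$, then $\|v\|_p\le\vartheta$.*

We write $a\lesssim b$ for $a\le cb$, and $a\approx b$ for $a\lesssim b\lesssim a$. The permitted dependence of $c$ is stated in each proof.

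## 3 Main results

Conditions 1–3 are assumed throughout this section.

**Algorithm 1** (Hieu [14, Algorithm 2]). Start from $x_0\in C$ and $C_0=C$.

**Step 1.** Among $Z_1x_n,\dots,Z_Nx_n$, take a point $\bar z_n$ furthest from $x_n$.

**Step 2.** Take $j_n$ maximizing $\|T_{r_n}^{F_j}A\bar z_n-A\bar z_n\|$, and put $t_n=V_{j_n}^n\bar z_n$.

**Step 3.** Define $C_{n+1}$ and $x_{n+1}$ by (1), and repeat.

Each nontrivial inequality in (1) has the form $\ell(v)\le0$, where $\ell$ is affine and $\|\nabla\ell\|=1$. We call $\ell$ a *cut*.

**Lemma 3.** *Put $\sigma_0=\sigma^2/18$.*

i. *For $m\ge n$, $\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2$. The same holds with $x^\dagger$ in place of $x_m$.*

ii. *Every cut is nonpositive on one of the sets $S_i$. In particular, $\ell\le\varphi$.*

iii. *If $\varphi(x_n)>0$, iteration $n$ produces a cut $\ell_n$ with $\ell_n(x_n)\ge\sigma_0\varphi(x_n)$.*

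iv. $\|x_n-x^\dagger\|^2\le2R\min_{m\le n}\operatorname{dist}(x_m,\Omega)$.

*Proof.* Part ii follows from Lemma 1. Hence $\Omega\subset C_n$, and part i is the projection inequality for $C_n$. In particular $x_n$ and $\bar z_n$ lie in the ball of Condition 3, and $\varphi(x_n)\le R$.

Put $a=\|x_n-\bar z_n\|$ and $b=\|\bar z_n-t_n\|$. Step 1 gives $\operatorname{dist}(x_n,S_i)\le a/\sigma$ for $i\le N$. Step 2 and Lemma 1.iii give, for every $j$,
$$\sigma\operatorname{dist}(\bar z_n,S_{N+j})\le\mu\|A\|\,\|T_{r_n}^{F_{j_n}}A\bar z_n-A\bar z_n\|\le2\operatorname{dist}(\bar z_n,S_{N+j_n})\le2b/\sigma.$$
Thus $\varphi(x_n)\le3\max\{a,b\}/\sigma^2$. At $x_n$, the first cut has value $a/2$ and the second has value at least $b/2-a$. The larger value is at least $\max\{a,b\}/6$, which proves iii.

Finally, for $m\le n$, part i gives $\|x_n-x^\dagger\|^2\le R^2-\|x_m-x_0\|^2$. Since $R-\|x_m-x_0\|\le\operatorname{dist}(x_m,\Omega)$, part iv follows. ∎

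Part ii is the property that (2) and averaging both lose. Their half-spaces contain $\Omega$, but need not contain any single $S_i$.

**Theorem 1** (Linear convergence for affine sets). *Let all $S_i$ be affine, and put $n_*=(1+4/\sigma_0)^d$. At most $n_*\lceil\log_2(1/\varepsilon)\rceil$ iterates are not $\varepsilon$-solutions, for $0<\varepsilon<1$. If $L$ satisfies $\operatorname{dist}(\cdot,\Omega)\le L\varphi$, then*
$$\|x_n-x^\dagger\|^2\le4LR^2\,2^{-n/n_*}.$$

*Proof.* Move the origin to $x^\dagger$, so that $\varphi$ is a seminorm. A cut that is nonpositive on the subspace $S_i$ has gradient orthogonal to $S_i$. Therefore, for $m>n$,
$$\varphi(x_n-x_m)\ge\ell_n(x_n)-\ell_n(x_m)\ge\sigma_0\varphi(x_n).$$
The iterates with $t<\varphi(x_n)\le2t$ are thus $\sigma_0t$-separated in a ball of radius $2t$ of the normed space $(\mathbb R^d/\Omega,\varphi)$. By comparison of volumes there are at most $n_*$ of them. Sum over $t=R/2,R/4,\dots$ and apply Lemma 3.iv. ∎

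**Example 1.** In Remark 1 let $N=1$, let $U_1$ and $Q$ be lines through $0$ at angle $\theta$, and take $x_0\in Q$. Then $t_n=x_n\cos^2\theta$ as long as $x_n\in Q$. With (2) in place of (1),
$$x_n=(1-\tfrac12\sin^2\theta)^nx_0,\qquad\varphi(x_n)=\|x_n\|\sin\theta.$$
The same formulas hold if we keep (1) but average in Step 1, with $Q=\mathbb R^2$, two lines $U_1,U_2$ at angle $2\theta$, and $x_0$ on their bisector. For $\sin\theta=2\varepsilon$, neither variant finds an $\varepsilon$-solution before iteration $1/(4\varepsilon^2)$.

For general convex sets we need a geometric lemma.

**Lemma 4.** *Let $k\ge1$, $K\ge1$ and $D\ge3$. For $n$ in a finite ordered set $J$, let $p_n,u_n\in\mathbb R^k$ satisfy $\|p_n\|\le D$ and $\|u_n\|\le1$, and let $h_n\in[0,D^2]$ be nondecreasing. Suppose that for all $m,n\in J$:*

(G1) $\|p_m-p_n\|^2\le|h_m-h_n|$;

(G2) $\big|h_m-h_n-\|p_m\|^2+\|p_n\|^2\big|\le2D$;

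(G3) $\langle u_n,p_m-p_n\rangle\le K$, *and* $\langle u_n,p_m-p_n\rangle\le-1$ *if $m>n$.*

*Then $|J|\le cD^{\alpha_{k+1}}(\log D)^c$, where $c$ depends only on $k$ and $K$.*

*Proof.* Constants depend only on $k$ and $K$. To *refine* $J$ means to divide it into $O((\log D)^c)$ classes and keep a largest one. We may do this a bounded number of times.

Let $\mathcal K$ be the open $1$-neighbourhood of the convex hull of the $p_n$, and take $\Phi$ from Lemma 2. By (B1) and (G3), $|\langle u_n,v\rangle|\le(K+1)\|v\|_{p_n}$. Hence, with $c_0=1/(8K+8)$, we have $\|p_m-p_n\|_{p_n}\ge8c_0$ for $m>n$. The ellipsoids
$$E_n=\{z:\|z-p_n\|_{p_n}\le c_0\}$$
are disjoint, because a common point would give $\|p_m-p_n\|_{p_n}\le5c_0$ by (B1).

By (B1) and (B3), $D^{-2}\lesssim\|\nabla^2\Phi(p_n)\|\lesssim1$. Refine so that all these norms are $\approx a^{-2}$ for one $a\ge1$. Divide $p_n$ and $\mathcal K$ by $a$, divide $h_n$ by $a^2$, and replace $\Phi$ by $\Phi(a\,\cdot)$. This preserves the bounds on $p_n$ and $h_n$, properties (G1) and (G2), and the disjointness. Now $\|\nabla^2\Phi(p_n)\|\approx1$, and (G3) will not be used again. Put
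$$G_n=\nabla^2\Phi(p_n)+D^{-1}I.$$

**Claim 1.** *If $B$ is positive definite and $\|B(p_m-p_n)\|\lesssim1$ for all $m,n\in J'\subset J$, then*
$$\sum_{n\in J'}\frac{\det(G_n+B)}{\det(G_n+B^2)^{1/2}}\lesssim1. \tag{4}$$

*Proof of Claim 1.* Fix $m\in J'$. The map $\Psi(z)=\nabla\Phi(z)+z/D+B(z-p_m)$ is strictly monotone, hence injective. The ellipsoid
$$\{z:\langle(G_n+B^2)(z-p_n),z-p_n\rangle\le c_0^2\}$$
lies in $E_n$ and has volume $\approx\det(G_n+B^2)^{-1/2}$. On it, (B1) and (B2) give $\det\Psi'\approx\det(G_n+B)$ and $\|\Psi\|\lesssim1$. The images of these ellipsoids are disjoint subsets of a ball of bounded radius. Adding their volumes gives (4).

**Claim 2.** *The lemma holds for $k=1$ and for even $k$. If $k=2j+3$ and the $h_n$ lie in an interval of length $\Lambda^2\ge D$, then after refinement*
$$|J|\lesssim\Lambda^{2-2^{-j}}. \tag{5}$$

*Proof of Claim 2.* Refine so that the eigenvalues of every $G_n$ are $\approx a_i^{-2}$, where $1=a_0\le a_1\le\dots\le a_{k-1}\le\sqrt D$. For $a,r\ge1$ put $\omega(a,r)=\min\{a,\max\{1,r/a\}\}$. Then
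$$\frac{\sqrt{a^{-2}+r^{-2}}}{a^{-2}+r^{-1}}\le\sqrt2\,\omega(a,r),\qquad\omega(a,r)\le\min\{a,\sqrt r\}.$$
Let the $h_n$ lie in an interval of length $\Lambda^2\ge D$. Divide it into intervals of length $r^2$, and call the corresponding sets of indices *blocks*. By (G1), we can apply (4) to each block with $B=r^{-1}I$. This gives
$$|J|\lesssim\frac{\Lambda^2}{r^2}\prod_{i\ge1}\omega(a_i,r)\qquad(1\le r\le\Lambda). \tag{6}$$
Put $\tau=\Lambda^2/|J|$. Taking $r=a_{i+2}$ in (6) yields $a_{i+1}a_{i+2}\lesssim\tau a_1\cdots a_i$. By induction,
$$\tau a_1\cdots a_{2j}\lesssim\tau^{2^j}\qquad(2j\le k-1). \tag{7}$$

Now take $r=\Lambda$ in (6). For $k=1$ we get $|J|\lesssim1$. For $k=2j+2$ and $\Lambda=D$ we get $D^2=\tau|J|\lesssim\tau^{2^j}\sqrt D$, that is, $|J|\lesssim D^{2-3\cdot2^{-j-1}}=D^{\alpha_{k+1}}$. For $k=2j+3$ we get $\Lambda^2\lesssim\tau^{2^j}\Lambda$, which is (5).

It remains to treat $k=2j+3$, where $\alpha_{k+1}=2-\frac98\,2^{-j}$. The preceding estimates apply equally to subsets of $J$.

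By (B3), $p_n$ is within distance $O(1)$ of the boundary of $\mathcal K$. So there is a unit vector $\nu_n$ with
$$\langle\nu_n,z-p_n\rangle\lesssim1\quad(z\in\mathcal K),\qquad\langle\nu_n,v\rangle^2\lesssim\langle G_nv,v\rangle\quad(v\in\mathbb R^k). \tag{8}$$
The second inequality follows from the first and (B1). Write $p_n=\chi_n\nu_n+p_n'$ with $p_n'\perp\nu_n$. Refine so that the $\chi_n$ have a common sign and $\max\{\|p_n'\|,D^{3/4}\}\approx D_1$ for all $n$.

**Claim 3.** *After a further refinement, the $h_n$ lie in an interval of length $O(D_1^2)$.*

*Proof of Claim 3.* Suppose that $\chi_n\le0$. For $m<n$, (G1), (G2) and (8) give
$$h_n-h_m-2D\le2\langle p_n,p_n-p_m\rangle\lesssim D+D_1\sqrt{h_n-h_m}.$$
Hence $h_n-h_m\lesssim D_1^2$.

Suppose that $\chi_n\ge0$, and consider indices whose $h_n$ lie in an interval of length $\rho^2\ge D_1^2$. For $m>n$, the same three properties give
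$$-D\le\langle p_n,p_m-p_n\rangle\lesssim D+D_1\rho.$$
These inner products are therefore bounded in absolute value by some $\zeta\ge D$ with $\zeta\approx D_1\rho$.

Assume that $n_0<\dots<n_{k+1}$ have successive $h$-gaps at least $(4k+5)\zeta$. The vectors $v_i=p_{n_i}-p_{n_{i-1}}$ then satisfy
$$\|v_i\|^2\ge(4k+1)\zeta,\qquad|\langle v_i,v_l\rangle|\le4\zeta\quad(i\ne l).$$
Their Gram matrix is strictly diagonally dominant, which is impossible for $k+1$ vectors in $\mathbb R^k$. So these $h_n$ are covered by $k+1$ intervals of length $O(D_1\rho)$.

This replaces $\rho/D_1$ by $O(\sqrt{\rho/D_1})$. After $O(\log\log D)$ repetitions we have $O((\log D)^c)$ intervals of length $O(D_1^2)$.

**Claim 4.** *After refinement, $|J|\lesssim D^{2-\frac98 2^{-j}}$.*

*Proof of Claim 4.* For the indices with $\|p_n'\|\le D^{3/4}$, use Claim 3 and (5), noting that $\frac34(2-2^{-j})\le2-\frac982^{-j}$. We may thus assume that $\|p_n'\|\approx D_1$ and $\|p_n\|\approx D_2$, where $D^{3/4}\lesssim D_1\lesssim D_2\lesssim D$.

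Let $e_n=p_n/\|p_n\|$, and let $G_n'$ be the compression of $G_n$ to $e_n^\perp$. Refine so that its eigenvalues are $\approx b_i^{-2}$, where $1\le b_0\le\dots\le b_{2j+1}\le\sqrt D$. The projection of $\nu_n$ on $e_n^\perp$ has length $\|p_n'\|/\|p_n\|$, so (8) gives
$$b_0\lesssim D_2/D_1. \tag{9}$$

Let $1\le r\le D^{3/4}$ and $\delta=(r^2+D)/D_2$. Fix an index $m$ in a block. For all $n$ in that block, (G1) and (G2) give
$$|\langle e_m,p_n-p_m\rangle|\lesssim\delta,\qquad\|e_n-e_m\|\lesssim r/D_2.$$
Thus (4) applies with $B=r^{-1}I+\delta^{-1}e_me_m^T$. Moreover $\delta^{-s}(r/D_2)^2\lesssim r^{-s}$ for $s=1,2$. As quadratic forms, therefore,
$$B^s\approx r^{-s}I+\delta^{-s}e_ne_n^T\qquad(s=1,2).$$
We use the identity $\det(X+te_ne_n^T)=\det X+t\det X'$, where $X'$ is the compression of $X$ to $e_n^\perp$. The reciprocal of the $n$th term of (4) is then at most a constant times
$$\Big(1+\frac\delta{W_n(r)}\Big)\prod_{i=0}^{2j+1}\omega(b_i,r),\qquad W_n(r)^{-2}=\frac{\det(G_n+r^{-2}I)}{\det(G_n'+r^{-2}I)}. \tag{10}$$
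The last quotient lies between the extreme eigenvalues of $G_n+r^{-2}I$, so $1\lesssim W_n(r)\le\sqrt D$. By Claim 3 there are $O(D_1^2/r^2)$ blocks.

If $r\le\sqrt D$, the first factor in (10) is $O(D/D_2)$. Together with (9), this gives
$$|J|\lesssim\frac{D^2}{r^2}\prod_{i\ge1}\omega(b_i,r).$$
Put $\tau=D^2/|J|$ and $\Pi=b_1\cdots b_{2j}$. The argument for (7) yields $\tau\Pi\lesssim\tau^{2^j}$.

Next take $r=D^{3/4}$. Then $W_n(r)\approx W:=\prod a_i/\prod b_i$, and $W+\delta\lesssim D^{3/2}/D_2$. So (10) gives
$$|J|\lesssim\frac{D_1^2D^{3/4}b_0\Pi}{D_2Wb_{2j+1}}.$$
On the other hand, (6) with $r=\Lambda=D$ gives $|J|\lesssim\prod a_i=Wb_0\Pi b_{2j+1}$. Multiplying the two bounds and using (9), we obtain
$$|J|^2\lesssim D_2D^{3/4}\Pi^2\lesssim D^{7/4}\Pi^2.$$
Hence $D^2=\tau|J|\lesssim D^{7/8}\tau^{2^j}$. This proves the claim and the lemma. ∎

**Theorem 2** (Upper bound). *There is $c$, depending only on $d$ and $\sigma$, such that for $0<\varepsilon<1/3$*
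$$\#\{n:\varphi(x_n)>\varepsilon R\}\le c\,\varepsilon^{-\alpha_d}\big(\log(1/\varepsilon)\big)^c.$$

*Proof.* Constants depend only on $d$ and $\sigma$. It suffices to bound the number of indices with $t<\varphi(x_n)\le2t$, for each $t=2^{-i}R\ge\varepsilon R/2$.

Take $x_0$ as origin, and choose the unit of length so that $\sigma_0t=2$. Put $K=2t$, $D=\max\{3,R\}\lesssim1/\varepsilon$ and $h_n=\|x_n\|^2$. Let $s$ be the first of our indices. By Lemma 3, the others satisfy $4\le h_n-h_s\le D^2$. They fall into $O(\log D)$ groups of the form $2^l\le h_n-h_s<2^{l+1}$.

We show that each group is nearly flat. Let $n$ be its first index. The convex hull of its iterates lies in $C_n$. Suppose that this hull contains a ball with centre $z$ and radius $2K$. Every cut defining $C_n$ then satisfies $\ell(z)\le-2K$, and $\ell(x_s)\le K$ by Lemma 3.ii. Hence $v=(2x_s+z)/3\in C_n$. But
$$\|v\|^2\le\tfrac23h_s+\tfrac13\|z\|^2<h_s+2^l\le h_n,$$
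which contradicts $x_n=P_{C_n}0$. By John's ellipsoid theorem, the hull lies in a slab of width at most $4dK$.

Divide this slab into $O(1)$ slabs of width $1$, and consider the iterates in one of them. Let $p_n$ and $u_n$ be the projections of $x_n$ and $\nabla\ell_n$ on the parallel hyperplane through $0$.

Property (G1) follows from Lemma 3.i. Property (G2) holds because the discarded coordinates differ by at most $1$ and have modulus at most $D$. Finally,
$$\langle u_n,p_m-p_n\rangle\le\ell_n(x_m)-\ell_n(x_n)+1\le\ell_n(x_m)-1,$$
which gives (G3). Apply Lemma 4 with $k=d-1$. ∎

**Corollary 1.** *We have $\sum_n\varphi(x_n)^s<\infty$ for every $s>\alpha_d$. If also $\operatorname{dist}(x_n,\Omega)=O(\varphi(x_n)^\beta)$ for some $\beta>0$, then $\|x_n-x^\dagger\|=O(n^{-s})$ whenever $s>0$ and $2s\alpha_d<\beta$. In the plane this holds for every $s>0$.*

*Proof.* For the first assertion, sum the bound of Theorem 2 over dyadic levels. For the second, combine Theorem 2 with Lemma 3.iv. ∎

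The exponent $\alpha_d$ cannot be lowered, even if the algorithm is stopped at its first $\varepsilon$-solution.

**Theorem 3** (Lower bound). *For each $d\ge3$ there is $c>0$ with the following property. For every $0<\varepsilon<c$ there is a problem as in Remark 1, with three closed convex sets $U_1,U_2,Q\subset\mathbb R^d$, for which*
$$\varphi(x_n)>\varepsilon R\qquad\text{for all }n\le c\,\varepsilon^{-\alpha_d}.$$

*Proof.* The sets $U_1,U_2$ will form a very flat wedge whose cuts move the iterates along a prescribed curve. The curve stays just outside $Q$.

We choose a small $\kappa>0$ depending on $d$, then a large $\tau$ that is a power of $64$, and last a sufficiently small $\eta>0$. Implied constants depend only on $d$, except in limits as $\eta\to0$.

**Claim 1.** *There are a sequence $\xi_n\in\mathbb R^{d-3}$ of period $P$, with $\xi_0=0$, and a positive definite quadratic form $\psi_0\le\|\cdot\|^2$, such that $\|\nabla\psi_0\|\lesssim1$ on the convex hull of the $\xi_n$ and*
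$$\|\xi_m-\xi_n\|^2\lesssim\tau|m-n|,\qquad\psi_0(\xi_m-\xi_n)\ge\tfrac12\ \text{ unless }P\mid m-n.$$
*The number $D=(\tau P)^{2/3}$ satisfies $D^2/\tau=D^{\alpha_d}$.*

*Proof of Claim 1.* Divide the coordinates into pairs, preceded by one single coordinate if $d$ is even. Put $L_1=1$. For the $i$th group we choose an integer $a_i$ and a periodic map $\gamma_i$ with $\gamma_i(0)=0$, and let $L_{i+1}$ be $L_i$ times its period.

For the single coordinate, take $a_1=\tau^{1/3}$, and let $\gamma_1$ run periodically through the integers
$$0,2,\dots,a_1-2,\ a_1-1,a_1-3,\dots,1.$$
Then $|\gamma_1(m)-\gamma_1(n)|^2\le2a_1|m-n|$ and $\tau L_2=\tau^{4/3}$.

For a pair, take $a_i=(\tau L_i)^{1/2}$, which is a power of $2$. Let $\gamma_i$ traverse at unit speed the closed Hilbert–Moore polygon through $\{0,\dots,a_i-1\}^2$; see [18]. This simple grid polygon has length $a_i^2$ and satisfies $\|\gamma_i(s)-\gamma_i(t)\|^2\lesssim|s-t|$. Here $\tau L_{i+1}=(\tau L_i)^2$.

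Define the $i$th part of $\xi_n$, and the form $\psi_0$, by
$$\xi_n^i=a_i\gamma_i(n/L_i),\qquad\psi_0(\xi)=\sum_i\|\xi^i\|^2/a_i^2.$$
Let $P$ be the last $L_i$, so that $P=1$ if $d=3$. The upper bounds follow directly, and the recursions for $\tau L_i$ give the formula for $D$.

If $P\nmid m-n$, choose $i$ with $L_i\mid m-n$ and $L_{i+1}\nmid m-n$. For the single coordinate, $\gamma_1(m)$ and $\gamma_1(n)$ are distinct integers. For a pair, $\gamma_i(m/L_i)$ and $\gamma_i(n/L_i)$ have the same fractional position on distinct edges. In both cases their distance is at least $1/\sqrt2$.

Now put $T=\lfloor\kappa^5D^2/\tau\rfloor$ and
$$\rho_n=\kappa^{-3/2}\sqrt\tau\big(\sqrt{n+1/\kappa}-\sqrt{1/\kappa}\big),\qquad\delta_n=\rho_{n+1}-\rho_n.$$
For $0\le n<m\le T$, direct calculation gives
$$\rho_m\le\kappa D,\qquad1-\kappa\le\delta_{n+1}/\delta_n\le1,\qquad\tau(m-n)\le8\kappa^2\rho_m(\rho_m-\rho_n). \tag{11}$$
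Define $\psi(s,\xi)=s^2/D+\psi_0(\xi)$.

**Claim 2.** *There are $p_n=(v_n,\psi(v_n))\in\mathbb R^{d-1}$, $0\le n\le T$, with $\|p_n\|=\rho_n$ and $\psi(v_m-v_n)\ge\frac12$ for $m\ne n$. The functions $g_j(p)=\rho_{j+1}-\langle p_{j+1},p\rangle/\rho_{j+1}$, $0\le j<T$, satisfy*
$$g_j(p_n)=(1+O(\kappa))(\rho_{j+1}-\rho_n). \tag{12}$$

*Proof of Claim 2.* By (11), $\psi_0(\xi_n)\lesssim\|\xi_n\|\lesssim\kappa\rho_n$. By continuity there is $s_n\in[0,\rho_n]$ such that $v_n=(s_n,\xi_n)$ gives $\|p_n\|=\rho_n$. Write $p_n=(s_n,\zeta_n)$, so that $\|\zeta_n\|\lesssim\kappa\rho_n$. For $m>n$,
$$\|\zeta_m-\zeta_n\|\lesssim\|\xi_m-\xi_n\|+\kappa|s_m-s_n|,\qquad|s_m-s_n|\lesssim\rho_m-\rho_n+\|\zeta_m-\zeta_n\|.$$
The second inequality uses $s_n=(\rho_n^2-\|\zeta_n\|^2)^{1/2}$. For small $\kappa$ it follows that $\|\zeta_m-\zeta_n\|\lesssim\|\xi_m-\xi_n\|+\kappa(\rho_m-\rho_n)$.

For $n\ge1$ put $e_n=p_n/\rho_n$. Then $\|e_m-e_n\|\lesssim\|\zeta_m/\rho_m-\zeta_n/\rho_n\|$, and so by (11)
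$$\rho_m\|e_m-e_n\|^2\lesssim\frac{\tau(m-n)+\kappa^2(\rho_m-\rho_n)^2}{\rho_m}\lesssim\kappa^2(\rho_m-\rho_n).$$
Since $g_j(p_n)=\rho_{j+1}-\rho_n+\frac12\rho_n\|e_{j+1}-e_n\|^2$, we obtain (12). The case $n=0$ is immediate.

If $P\nmid m-n$, the separation follows from Claim 1. Otherwise $\xi_m=\xi_n$, and (11) gives
$$2|s_m-s_n|\ge\rho_m-\rho_n\ge\frac{\tau P}{8\kappa^3D}\ge2\sqrt D.$$
Then $\psi(v_m-v_n)\ge1$, and the claim follows.

Write points of $\mathbb R^d$ as $(p,w)$ with $w\in\mathbb R$. For convenience we number the iterates from $-1$. Put $q=\frac34$, $\delta_{-1}=\delta_0$, and
$$\ell_{-1}(p,w)=\eta\delta_0/q-w,\qquad\ell_j(p,w)=\eta q^jg_j(p)-\ell_{j-1}(p,w)\quad(j\ge0).$$
These functions will be positive multiples of the cuts. Their gradients are $(O(\eta),(-1)^j)$.

Let $\hat p_0=(0,\frac1{20})$, where $\frac1{20}$ is the last coordinate, and $\hat p_n=p_n$ for $n\ge1$. Since $\rho_1\gtrsim1/\kappa$, relation (12) also holds for the $\hat p_n$. Put $\hat x_{-1}=0$. For $n\ge0$ define $\hat x_n=(\hat p_n,w_n)$ by $\ell_{n-1}(\hat x_n)=0$. All the numbers $\ell_j(\hat x_n)/\eta$ are independent of $\eta$, and
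$$\Delta_n:=\ell_n(\hat x_n)=(1+O(\kappa))\,\eta q^n\delta_n.$$

**Claim 3.** *For $-1\le j,n\le T-5$:*

(a) $\ell_j(\hat x_n)+\Delta_j<2\Delta_n$ *if $j\ne n$;*

(b) $\ell_j(\hat x_n)<0$ *if $j\le n-3$;*

(c) $\ell_j(\hat x_T)+\Delta_j<0$.

*Proof of Claim 3.* Let $n,i\ge0$. The recursion, (11) and (12) give
$$\ell_{n+i}(\hat x_n)+\Delta_{n+i}=\eta q^n\delta_n(\beta_i+O(\kappa)),$$
where
$$\beta_i=q^i+\sum_{l=0}^i(-1)^{i-l}(l+1)q^l=\frac{16(-1)^i+(21i+82)q^i}{49}.$$
The error is uniform in $i$ because $\sum(l+1)^2q^l<\infty$. We have $\beta_0=2$, $\beta_i\le\frac74$ for $i\ge1$, and $\beta_i\le\frac54$ for odd $i$. This proves (a) for $j>n\ge0$. Similarly,
$$\ell_i(\hat x_{-1})+\Delta_i=\eta\delta_0\big(\beta_i-\tfrac43(-1)^i+O(\kappa)\big)\le\eta\delta_0\big(\tfrac{31}{12}+O(\kappa)\big)<2\Delta_{-1}.$$

If $j=n-1$ or $j=n-2$, then $\ell_j(\hat x_n)=0$ and $\Delta_j\le(\frac{16}9+O(\kappa))\Delta_n$. So (a) holds.

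Finally let $j\le n-3$, allowing $n=T$. By (12), the numbers $c_l=-q^lg_l(\hat p_n)$ decrease to $c_{n-1}=0$. Hence
$$-\ell_j(\hat x_n)/\eta=c_{j+1}-c_{j+2}+\dots\ge c_{j+1}-c_{j+2}\ge(1-O(\kappa))\,q^{j+1}\big(\delta_{j+2}+\tfrac14(\rho_n-\rho_{j+3})\big).$$
Thus $-\ell_j(\hat x_n)\ge(\frac34-O(\kappa))\Delta_j$. This gives (b), and also (a) for $n-j\in\{3,4\}$, since $\frac14q^{-4}<2$. If $n-j\ge5$, the same estimate gives $-\ell_j(\hat x_n)\ge(\frac98-O(\kappa))\Delta_j$. This proves the rest of (a), and (c).

**Claim 4.** *For small $\eta$ there are $U_1,U_2,Q$ containing $\hat x_T$ such that the iterates starting at $0$ satisfy $\operatorname{dist}(x_n,Q)\gtrsim1$ for $-1\le n\le T-5$.*

*Proof of Claim 4.* We first specify the points. Put $x_{-1}=\hat x_{-1}$ and $x_0=\hat x_0$. For $1\le n\le T-5$, let $x_n$ be the point of least norm in $\{\ell_{n-2}=\ell_{n-1}=0\}$.

This flat is the graph of $\eta$ times a fixed affine function over the hyperplane $g_{n-1}=0$, whose point of least norm is $p_n$. As $\eta\to0$, therefore,
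$$x_n\to(p_n,0),\qquad\ell_j(x_n)=\ell_j(\hat x_n)+o(\eta).$$
So the strict inequalities of Claim 3 hold for the $x_n$, with $\Delta_n$ now denoting $\ell_n(x_n)$.

Write $-x_n=a\nabla\ell_{n-2}+b\nabla\ell_{n-1}$. The last coordinate gives $a-b=O(\eta)$, and the others give $a\eta q^{n-1}\to\rho_n$. Thus $a,b>0$, and $x_n$ also has least norm in $\{\ell_{n-2}\le0,\ \ell_{n-1}\le0\}$.

For $-1\le j\le T-5$, let $E_j=\{\ell_j\le-\Delta_j\}$. Let $U_1$ be the intersection of the $E_j$ with odd $j$, and $U_2$ that with even $j$. By (c), both contain $\hat x_T$. Put
$$z=P_{E_n}x_n=x_n-2\Delta_n\nabla\ell_n/\|\nabla\ell_n\|^2.$$
If $j\ne n$ has the parity of $n$, then (a) gives
$$\ell_j(z)+\Delta_j=\ell_j(x_n)+\Delta_j-2\Delta_n+o(\eta)<0.$$
Hence $z$ is the projection of $x_n$ on the corresponding set $U_i$. By (a), the other set can be reached by a shorter move parallel to the $w$-axis. So Step 1 at $x_n$ selects $\bar z_n=z$, and the resulting half-space is exactly $\{\ell_n\le0\}$.

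Let $Q_0$ be the epigraph of $\psi+\frac1{10}$, and put $Q=\overline{\operatorname{conv}}(Q_0\cup\{p_T\})\times\mathbb R$. The gradient bound gives $\operatorname{dist}(p_n,Q_0)\gtrsim1$, and also $\operatorname{dist}(\hat p_0,Q_0)=\frac1{20}$.

Suppose that $p\notin Q_0$ and $\|p-p_n\|\le\frac1{10}$, where $n<T$. Its projection $P_{Q_0}p=(v,\psi(v)+\frac1{10})$ is within $\frac15$ of $p_n$. For $m\ne n$, therefore,
$$\psi(v_m-v)\ge\big(\tfrac1{\sqrt2}-\tfrac15\big)^2>\tfrac1{10}.$$
Since $\psi$ is quadratic, this says that $p_m$ lies strictly inside the supporting half-space of $Q_0$ at $P_{Q_0}p$. Apply this to the $p$-parts of $x_n$ and $\bar z_n$. Adjoining $p_T$ does not change their projections, so $\operatorname{dist}(x_n,Q)\gtrsim1$. Moreover, the cut produced by $Q$ at iteration $n$ is satisfied by every $x_m$ with $m>\max\{n,0\}$.

We can now identify the iterates by induction. At iteration $-1$, the two cuts require $w\ge\Delta_{-1}$ and that the last coordinate of $p$ be at least $\frac1{20}$. They produce $x_0$. For $n\ge0$, the point $x_{n+1}$ belongs to $C_{n+1}$, by its definition, (b) and the preceding paragraph. It has least norm in the larger set $\{\ell_{n-1}\le0,\ \ell_n\le0\}$, so it is the next iterate. This proves Claim 4.

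Finally, $R\le\|\hat x_T\|\le D$. Thus the first $T-3$ iterates satisfy $\varphi(x_n)\gtrsim R/D$, where $T=\lfloor\kappa^5D^{\alpha_d}\rfloor$. The admissible values of $D$ form a geometric progression. Taking $D$ comparable to a sufficiently small multiple of $1/\varepsilon$ completes the proof. ∎

## Conclusions

The furthest elements and the middle term in (1) ensure that every stored half-space contains one of the individual solution sets. Under separate error bounds, this lowers the worst-case exponent in $\mathbb R^d$ from $2$ to exactly $\alpha_d$. For affine sets it gives a linear convergence ratio independent of the angles. We have not determined the logarithmic factors or the best dependence of the constants on $d$, and the iteration counts do not include the cost of projecting onto $C_n$.
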